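# TwinMuon: Closed-Loop Orthogonalized Methods with Zero-Noise Optimality and Optimal Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** OptMuon (Yuan, 2026) attains the noise-adaptive rates $T^{-1/2}+\sigma^{1/2}T^{-1/4}$ and $T^{-1/2}+\sigma^{1/3}T^{-1/3}$ in expectation, up to logarithms, when stochastic gradients are bounded. We show that finite variance suffices for much more. Our method, TwinMuon, is given no problem constant, horizon or confidence level. With probability $1-\delta$, the average gradient norm over all its iterates obeys these rates simultaneously for every $T$. There is no factor $\log T$, and $\delta$ enters only lower-order terms. For fixed $\sigma>0$, the probability that the optimal rate ever fails after time $T$ is $\exp(-\Omega(T^{1/2}))$ under average smoothness and $\exp(-\Omega(T^{1/3}))$ under mean-square smoothness. Both exponents are optimal, even with bounded gradients and known parameters. One variant attains both rates without being told which smoothness condition holds.

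## 1 Introduction

Consider the problem
$$
\min_{X\in\mathbb R^{m\times n}} f(X):=\mathbb E_\xi f(X;\xi),\qquad n\le m,
$$
where $f$ is smooth and the stochastic gradients have variance at most $\sigma^2$. We measure a run $X_1,X_2,\dots$ by
$$
\mathcal G_T:=\frac1T\sum_{t=1}^T\|\nabla f(X_t)\|_{\rm F},
$$
and compare it with the two benchmarks
$$
r_A(T):=T^{-1/2}+\sigma^{1/2}T^{-1/4},\qquad r_I(T):=T^{-1/2}+\sigma^{1/3}T^{-1/3}.
$$

Yuan [1] combined polar-factor directions with a step size computed from the trajectory. The resulting methods satisfy $\mathbb E\mathcal G_T=\tilde O(r_A(T))$ under average smoothness and $\mathbb E\mathcal G_T=\tilde O(r_I(T))$ under individual smoothness, provided that stochastic gradients are almost surely bounded. Later work [2, 3] obtains such rates without boundedness or logarithms, for the first or second moment of the gradient norm at a selected point.

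These moment bounds allow a single run to miss the rate with constant probability. The high-probability analyses of variance reduction that we know of multiply the rate by a function of $\log(1/\delta)$. We show that this factor is unnecessary, even for a method with no tuning.

TwinMuon forms each gradient estimate twice and uses the disagreement between the copies as feedback. Write $k=\ln(1/\delta)$. With probability $1-\delta$, for all $T\ge1$,
$$
\begin{aligned}
\text{TwinMuon-A:}\quad &\mathcal G_T=O\big(r_A(T)+kT^{-3/4}+k^{3/2}T^{-1}\big)&&\text{(average smoothness)},\\
\text{TwinMuon-U:}\quad &\mathcal G_T=O\big(r_A(T)+kT^{-2/3}+k^{3/2}T^{-1}\big)&&\text{(average smoothness)},\\
\text{TwinMuon-U:}\quad &\mathcal G_T=O\big(r_I(T)+kT^{-2/3}+k^{3/2}T^{-1}\big)&&\text{(mean-square smoothness)}.
\end{aligned}
$$
The first $T$ iterations use $O(T)$ stochastic gradients.

**Contributions.**

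- **Time-uniform confidence at no leading-order cost.** The bounds imply $\mathbb E\sup_T\mathcal G_T/r(T)=O(1)$ for the relevant benchmark $r$. They also give the almost-sure rate $O(r(T))$, without an iterated logarithm.
- **Optimal failure probabilities.** The exponents $T^{1/2}$ and $T^{1/3}$ match a lower bound. We also prove that no method unaware of $\sigma$ can combine the guarantees of both variants.
- **Weaker hypotheses than [1].** Gradients may be unbounded, mean-square smoothness replaces individual smoothness, and any number of Newton–Schulz steps may replace the exact polar factor.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes the method, Section 5 states the guarantees, and Section 6 discusses their limits. All proofs are in the appendix.

## 2 Related Work

**Stochastic Nonconvex Optimization.** The exponents $1/4$ and $1/3$ are optimal under average and mean-square smoothness, respectively [4]. The exponent $1/2$ is optimal without noise [5]. SPIDER [6] attains $1/3$, as does STORM [7] up to logarithms.

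**Noise-Adaptive Methods.** STORM+ [8] and META-STORM [9] adapt to $\sigma$ under boundedness assumptions, and OptMuon [1] brings this adaptation to orthogonalized updates. Jiang et al. [2] obtain all three exponents under finite variance by running three specialized methods and validating their outputs. Jiang [3] obtains the optimal mean-square guarantee for a selected point, including under heavy tails. Neither result gives exponential tails or bounds the average over the entire run.

**High-Probability Guarantees.** Clipping and normalization give high-probability bounds for SGD under finite moments [10, 11, 12]. With variance reduction, Liu, Zhang and Zhou [13] obtain $O(T^{-1/3}\log(T/\delta))$ using known parameters. The complexities of Luo et al. [14] also multiply $\epsilon^{-3}$ by logarithms. We know of no earlier $T^{-1/3}$ bound on $\mathcal G_T$ under finite variance whose leading constant is independent of $\delta$, even for a tuned method.

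**Borrowed Techniques.** Soft truncation follows Catoni [15]. Binary-tree gradient estimators appear in private optimization [16, 17]; here they limit the influence of each sample. META-STORM measures noise by comparing two samples at one point. Our descent inequality adapts that of normalized momentum [18], and our concentration argument uses Yurinskii's martingale method [19]. Proposition 11 adapts median elimination [20]. Theorem 12(b) adapts an obstruction found by Devroye et al. [21] for mean estimation.

**Comparison with Representative Methods.** The table lists guarantees in the variance-reduced regime.

| Method | Problem constants needed | Bounded gradients | Guarantee | Bound |
|---|---|---|---|---|
| OptMuon-I [1] | no | yes | $\mathbb E\mathcal G_T$ | $\tilde O(r_I(T))$ |
| [2] | no | no | selected point, mean | $T^{-1/3}$; $T^{-1/2}$ if $\sigma=0$ |
| [3] | no | no | selected point, mean square | $r_I(T)$ |
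| [13] | yes | no | $\mathcal G_T$, one $T$, probability $1-\delta$ | $T^{-1/3}\log(T/\delta)$ |
| **TwinMuon-U** | no | no | $\mathcal G_T$, all $T$, probability $1-\delta$ | $r_I(T)+kT^{-2/3}+k^{3/2}T^{-1}$ |

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $G(X;\xi)=\nabla f(X;\xi)$. The letter $c$ denotes an absolute constant. The letter $K$ denotes a quantity bounded by a fixed polynomial in the parameters $\Delta,L,\sigma$ below. Both may change from line to line, and neither depends on $m,n,T$ or $\delta$.

### 3.1 Orthogonalization Operator

We allow any measurable map $\operatorname{Orth}$ such that
$$
\|\operatorname{Orth}(M)\|_2\le1,\qquad \langle\operatorname{Orth}(M),M\rangle\ge\|M\|. \tag{1}
$$
The polar factor satisfies (1). So does any number of Newton–Schulz steps $Z\leftarrow\frac12Z(3I-Z^\top Z)$ started at $M/\|M\|$, with $\operatorname{Orth}(0)=0$. Indeed, a step preserves the singular vectors and sends a singular value $x\in[0,1]$ to $(3x-x^3)/2\in[x,1]$.

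### 3.2 Standing Assumptions

**Assumption 1 (Lower-bounded objective).** $f_*:=\inf f>-\infty$. We put $\Delta=f(X_1)-f_*$.

**Assumption 2 (Finite variance).** For all $X$, $\mathbb EG(X;\xi)=\nabla f(X)$ and $\mathbb E\|G(X;\xi)-\nabla f(X)\|^2\le\sigma^2$.

**Assumption 3 (Smoothness).** One of the following holds for all $X,Y$.

- **(a) Average smoothness:** $\|\nabla f(X)-\nabla f(Y)\|\le L\|X-Y\|$.
- **(b) Mean-square smoothness:** $\mathbb E\|G(X;\xi)-G(Y;\xi)\|^2\le L^2\|X-Y\|^2$.

**Remark.** The name of (a) follows [1]. Individual smoothness implies (b), which implies (a). Either condition gives $\|\nabla f(X)\|^2\le2L(f(X)-f_*)$.

## 4 The TwinMuon Algorithms

**Option A** sets $\beta=1/4$ and evaluates each sample at one point. **Option U** (universal) sets $\beta=1/3$ and evaluates each sample at no more than two points. The only input is $X_1$.

**Step S1: Epochs and Phases.** Epoch $h=0,1,\dots$ has $\tau=64^h$ iterations and uses
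$$
\Lambda=\tau^\beta,\qquad \psi(Z)=\frac{Z}{\sqrt{1+\|Z\|^2/\Lambda^2}}.
$$
Its phases are labelled by pairs $(j,i)$ of nonnegative integers with $j+i\le3h$. They are tried in increasing order of $j+i$, with ties broken by $i$. Option A tries only $i=0$. Phase $(j,i)$ starts from $X_1$ and uses
$$
N=4^j,\qquad Q=\sqrt{N\tau},\qquad 
b=\begin{cases}N,&i=0,\\ \max\{N,\min\{4^{-i}N^2,\tau^{2/3}\}\},&i\ge1.\end{cases} \tag{2}
$$
Thus $b=2^JN$ for an integer $J\ge0$. We call $Q$ the *error budget* of the phase.

**Step S2: Twin Estimates.** The gradient estimate is refreshed every $N$ iterations. Refresh number $s=0,1,\dots$ of a phase is called *node* $s$, and $Y_s$ denotes the current point at that moment.

Node $s$ has depth $d=0$ if $2^J$ divides $s$. Otherwise its depth is the $d\in\{1,\dots,J\}$ for which $2^{J-d}$ is the largest power of two dividing $s$, and its parent is $s^-=s-2^{J-d}$. Define the span, weight and batch size
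$$
a_d=2^{-d}b,\qquad w_d=(d+1)^{-2},\qquad B_d=\lceil w_da_d\rceil .
$$
With $\operatorname{clip}_u$ the projection onto the Frobenius ball of radius $u$, put
$$
V(\xi)=\begin{cases}\psi(G(Y_s;\xi)),&d=0,\\ \operatorname{clip}_{w_d\Lambda}\big(\psi(G(Y_s;\xi))-\psi(G(Y_{s^-};\xi))\big),&d\ge1.\end{cases}
$$
Let $\bar V_s$ and $\bar V'_s$ be the averages of $V$ over two fresh, independent batches of size $B_d$. Set $M_s=\bar V_s$ if $d=0$, and $M_s=M_{s^-}+\bar V_s$ otherwise.

A node affects at most $a_d$ iterations, and
$$
(a_d/B_d)\,\|V(\xi)\|\le\Lambda. \tag{3}
$$
Hence one sample contributes at most $\Lambda$ to the estimates, summed over all the iterations it affects. The concentration argument rests on this property.

**Step S3: Feedback Test.** Compute $D_s=a_d\|\bar V_s-\bar V_s'\|$. If $D_0+\dots+D_s>Q$, the phase *aborts* without using $M_s$.

**Step S4: Orthogonalized Update.** Otherwise, perform $N$ iterations of
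$$
X\leftarrow X-\frac{\operatorname{Orth}(M_s)}{\sqrt n\,Q}, \tag{4}
$$
stopping early if the epoch ends. Each step has length at most $1/Q$. We write $X_t$ for the point from which iteration $t$ steps, so $\mathcal G_T$ includes the iterations of aborted phases.

> **Algorithm 1: TwinMuon**
>
> For $h=0,1,2,\dots$, do the following until the epoch has performed $64^h$ iterations.
> 1. Open the next phase, set its parameters by (2), and start at $X_1$ (S1).
> 2. For $s=0,1,\dots$, compute $M_s$ and $D_s$ (S2). If the test fails (S3), return to line 1. Otherwise apply (4) (S4).
> 3. If every phase has aborted, stay at $X_1$ for the remaining iterations.

For a phase, let $\bar t$ be $b$ times the number of depth-0 nodes that it samples. The symbol $\sum_{\rm ph}$ denotes a sum over the phases opened in one epoch.

**Lemma 1 (Properties of the Schedule).** (Proof in Appendix B.)

**(a)** In each phase, $\bar t\le2\tau$, and the spans of the nodes of any one depth sum to at most $\bar t$.

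**(b)** $\sum_{\rm ph}\bar t\le5\tau$, and the first $T$ iterations use at most $cT$ stochastic gradients.

**(c)** If $J\ge1$, then $J\le4h$, $\ \tau\sqrt b/Q\le2^{-i}Q$, and $\tau b^2/(\Lambda Q^2)\le2^{-i}Q$.

**(d)** Fix $Q_*\ge\sqrt\tau$ and an integer $i_*\ge0$, with $i_*=0$ for Option A. If every aborted phase $(j,i_*)$ of an epoch has $Q\le Q_*$, then $\sum_{\rm ph}Q\le2^{i_*+3}Q_*$.

## 5 Convergence Guarantees

Assumptions 1 and 2 hold throughout. Fix $\delta\in(0,1)$ and put $k=\ln(1/\delta)$.

**Notation.** Set $v_0=\sigma$. For $d\ge1$, set
$$
v_d^2=4\sigma^2+(La_d/Q)^2\ \text{ under 3(a)},\qquad v_d^2=(La_d/Q)^2\ \text{ under 3(b)}.
$$
Let $\mathbb E_s$ denote expectation given everything that precedes the samples of node $s$. For a node of depth $d$, define
$$
U_s=a_d\|\bar V_s-\mathbb E_sV\|,\qquad \mu_s=v_d\sqrt{2a_d/w_d},\qquad \Gamma_s=\frac{a_dv_d^2}{w_d\Lambda}.
$$
For a phase, $\mu$ and $\Gamma$ denote the sums of $\mu_s$ and $\Gamma_s$ over its sampled nodes. Its *deviation* is
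$$
W=\frac1{4\Lambda}\max_{\mathcal I}\max\Big\{\sum_{s\in\mathcal I}(U_s-D_s-2\Gamma_s),\ \sum_{s\in\mathcal I}(D_s-\mu_s-2\Gamma_s)\Big\}\ge0,
$$
where $\mathcal I$ ranges over the initial segments of its sampled nodes, including the empty one. Its *tracking error* $\mathcal S$ is the sum, over its iterations $t$, of $\|M_s-\psi(\nabla f(X_t))\|$, where $M_s$ is the estimate used at iteration $t$.

### 5.1 Estimates Common to Both Regimes

**Lemma 2 (One Event for All Times).** (Proof in Appendix C.1.) There is an event $\mathcal E_\delta$ of probability at least $1-\delta$ on which every epoch satisfies
$$
\Lambda\sum_{\rm ph}W\le c\,(k\Lambda+\sqrt\tau).
$$

**Lemma 3 (Validity of the Test).** (Proof in Appendix C.2.) Every phase satisfies
$$
\mathcal S\le(1+L)Q+4\Gamma+4\Lambda W. \tag{5}
$$
Every aborted phase satisfies
$$
Q<\mu+2\Gamma+4\Lambda W. \tag{6}
$$

**Lemma 4 (Descent over a Phase).** (Proof in Appendix C.3.) The iterations of a phase satisfy
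$$
\sum_t\|\nabla f(X_t)\|\le\sqrt n\Big((2\Delta+L)Q+4\mathcal S+\frac{8L\mathcal S^2}{\Lambda^2\sqrt\tau}\Big).
$$

**Lemma 5 (From Budgets to Rates).** (Proof in Appendix C.4.) Let $r\in\{r_A,r_I\}$. Suppose that on $\mathcal E_\delta$ every epoch satisfies
$$
\sum_{\rm ph}(Q+\Gamma)\le K\big(\tau r(\tau)+k\Lambda\big). \tag{7}
$$
Then on $\mathcal E_\delta$, for all $T\ge1$,
$$
\mathcal G_T\le K\sqrt n\,\big(r(T)+kT^{\beta-1}+k^{3/2}T^{-1}\big).
$$

### 5.2 Analysis under Average Smoothness

**Lemma 6.** (Proof in Appendix D.1.) Under Assumption 3(a), both options satisfy (7) with $r=r_A$.

Lemmas 2, 5 and 6 give the first main result.

**Theorem 7.** Under Assumptions 1, 2 and 3(a), with probability at least $1-\delta$, simultaneously for all $T\ge1$,
$$
\mathcal G_T\le K\sqrt n\left(\frac1{T^{1/2}}+\frac{\sigma^{1/2}}{T^{1/4}}+\frac{\ln(1/\delta)}{T^{1-\beta}}+\frac{\ln^{3/2}(1/\delta)}T\right).
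$$
Here $1-\beta=3/4$ for TwinMuon-A and $1-\beta=2/3$ for TwinMuon-U.

### 5.3 Analysis under Mean-Square Smoothness

**Lemma 8.** (Proof in Appendix D.2.) Under Assumption 3(b), Option U satisfies (7) with $r=r_I$.

Lemmas 2, 5 and 8 give the second main result.

**Theorem 9.** Under Assumptions 1, 2 and 3(b), with probability at least $1-\delta$, TwinMuon-U satisfies, simultaneously for all $T\ge1$,
$$
\mathcal G_T\le K\sqrt n\left(\frac1{T^{1/2}}+\frac{\sigma^{1/3}}{T^{1/3}}+\frac{\ln(1/\delta)}{T^{2/3}}+\frac{\ln^{3/2}(1/\delta)}T\right).
$$

**Remark.** The theorems also tolerate arbitrary gradient spikes. Suppose that an adversary, who cannot see future samples, alters the gradients of $C$ samples before the end of the epoch containing $T$. By (3), each alteration changes $U_s$ and $D_s$ by at most $2\Lambda$, and hence $W$ by at most one. Lemma 2 applies to the unaltered values, and the other lemmas are pathwise. Both bounds therefore hold with $k+C$ in place of $k$.

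### 5.4 Consequences and Optimality

**Corollary 10.** (Proof in Appendix E.1.) Let $r=r_A$ in the setting of Theorem 7, and $r=r_I$ in that of Theorem 9.

**(a)** $\mathbb E\sup_{T\ge1}\mathcal G_T/r(T)\le K\sqrt n$, and almost surely $\limsup_T\mathcal G_T/r(T)\le K\sqrt n$.

**(b)** Let $\gamma=1/2$ for TwinMuon-A under 3(a), and $\gamma=1/3$ for TwinMuon-U under 3(b). For every $T_0\ge1$,
$$
\mathbb P\big(\exists T\ge T_0:\ \mathcal G_T>K\sqrt n\,r(T)\big)\le\exp\big(-(\min\{1,\sigma\}\,T_0)^\gamma\big).
$$

Part (a) contains the rates of both main theorems of [1], without their logarithms. This includes the guarantee for a uniformly chosen iterate. A single point can also be selected with high confidence.

**Proposition 11 (Single Output).** (Proof in Appendix E.2.) Let $q=2^I\ge2$ and $B=\lfloor T/(qI)\rfloor\ge1$. With at most $T$ further gradients and no problem constants, one can select an iterate $X_{\rm out}$ such that, conditionally on the run,
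$$
\mathbb P\big(\|\nabla f(X_{\rm out})\|>8\mathcal G_T+16I\sigma/\sqrt B\big)\le(I+1)e^{-q/256}.
$$

For fixed $\sigma>0$ and large $T$, take $q\asymp T^{1/3}/\log^3T$ in the setting of Theorem 9. This gives one point with gradient norm $O(r_I(T))$, except with probability $\exp(-\Omega(T^{1/3}/\log^3T))$.

**Theorem 12 (Limits on Confidence).** (Proof in Appendix E.3.) Let $m=n=1$ and $X_1=0$. Consider any randomized method that draws at most $c_0T$ samples to produce its first $T$ iterates.

**(a)** Let $\sigma>0$ and $0<\epsilon\le\min\{1,\sigma/2\}$. Some individually $1$-smooth problem with $\Delta\le1$, variance at most $\sigma^2$ and $|G|\le1+\sigma$ has
$$
\mathbb P(\mathcal G_T\ge\epsilon)\ge\tfrac14\exp(-4c_0T\epsilon^2/\sigma^2).
$$

**(b)** Let $\mathcal Q_\sigma$ be the class of problems $f(x;\xi)=x^2/2-\xi x$ with $|\mathbb E\xi|\le1$ and $\operatorname{Var}\xi\le\sigma^2$. Suppose that for every $\sigma$ and all sufficiently large $T$, the method has $\sup_{\mathcal Q_\sigma}\mathbb P(\mathcal G_T>T^{-1/4})\le1/2$. Then for all $C\ge1$ and $\lambda>0$, and all sufficiently large $T$,
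$$
\sup_{\mathcal Q_1}\mathbb P(\mathcal G_T>CT^{-1/4})\ge e^{-\lambda\sqrt T}.
$$

**Remark.** Taking $\epsilon\asymp T^{-1/4}$ or $\epsilon\asymp T^{-1/3}$ in (a) shows that both powers of $T_0$ in Corollary 10(b) are optimal. The hypothesis of (b) holds for any single method with rate $O(T^{-1/3})$ at every noise level. No such method can also have the tail of TwinMuon-A, which is why we give two options.

## 6 Conclusion

Under finite variance, a closed-loop orthogonalized method can keep its trajectory average at the optimal noise-adaptive rate for all times. The probability that it ever leaves this rate has the best possible exponent.

**Limitations and Future Work.** These are guarantees for a new algorithm, not for the OptMuon recursion. TwinMuon returns to $X_1$ between phases and uses growing batches, although its amortized cost per iteration is constant. Its constants are not optimized. In mean square, [3] has sharper dependence on the problem parameters and also covers infinite variance. We do not know whether the logarithmic loss in the exponent for a single output can be removed.

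# Appendix

Appendix A collects supporting facts. Appendix B proves Lemma 1, and Appendices C–E prove the results of Section 5.

## A Supporting Lemmas

We use three standard facts.

- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$.
- **Hoeffding's inequality.** An average of $q$ independent indicators exceeds its mean by $x$ with probability at most $e^{-2qx^2}$.
- **Change of measure.** For laws $P,P'$ and an event $\mathcal A$, the Bretagnolle–Huber and data-processing inequalities give
$$
P(\mathcal A)+P'(\mathcal A^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')},\qquad 
\mathrm{KL}(P\|P')\ge P(\mathcal A)\ln\frac1{P'(\mathcal A)}-\ln2. \tag{8}
$$

**Lemma 13 (Truncation).** The map $\psi$ is $1$-Lipschitz and bounded in norm by $\Lambda$. With $\bar\psi(X):=\mathbb E\psi(G(X;\xi))$,
$$
\|\bar\psi(X)-\psi(\nabla f(X))\|\le\frac{3\sigma^2}{2\Lambda},\qquad \|Z-\operatorname{clip}_uZ\|\le\frac{\|Z\|^2}{4u}.
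$$

*Proof.* The bound $\|\psi\|\le\Lambda$ is immediate. By scaling, take $\Lambda=1$, and write $\omega=\sqrt{1+\|Z\|^2}$. The derivative
$$
D\psi(Z)[H]=H/\omega-Z\langle Z,H\rangle/\omega^3
$$
is self-adjoint with eigenvalues in $\{\omega^{-1},\omega^{-3}\}$, so $\psi$ is $1$-Lipschitz. Next,
$$
D^2\psi(Z)[H,H]=-\frac{2H\langle Z,H\rangle+Z\|H\|^2}{\omega^3}+\frac{3Z\langle Z,H\rangle^2}{\omega^5}
$$
has norm at most $6\|Z\|\|H\|^2/\omega^3\le3\|H\|^2$. Expand $\psi(G)$ around $\nabla f(X)$. The linear term has mean zero, which gives the first displayed bound. The second is the inequality $(x-u)_+\le x^2/(4u)$. ∎

## B Proof of Lemma 1

**Part (a).** Consecutive depth-0 nodes are $b$ iterations apart. A phase with $t$ iterations therefore has $\bar t\le t+b\le2\tau$. Each window of $b$ iterations contains one node of depth $0$ and at most $2^{d-1}$ nodes of depth $d\ge1$. At each depth, their spans sum to at most $b$.

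**Part (b).** Over all labels, $\sum4^j\le(4/3)^2\tau$. The number of labels with $i\ge1$ is $3h(3h+1)/2\le\frac32\tau^{1/3}$, and these labels have $b\le N+\tau^{2/3}$. Hence
$$
\sum_{\rm ph}\bar t\le\tau+\tfrac{16}9\tau+\tfrac32\tau\le5\tau .
$$
A window uses at most
$$
2b+4\sum_{d=1}^J2^{d-1}(w_da_d+1)\le8b
$$
gradients, so an epoch uses at most $40\tau$. The epoch containing iteration $T$ has $\tau\le64T$. Summing the geometric series proves the claim.

**Part (c).** If $J\ge1$, the option is U, and $b\le\min\{4^{-i}N^2,\tau^{2/3}\}$. Thus $2^J\le16^h$. Since $Q^2=N\tau$,
$$
\frac{\tau\sqrt b}Q\le\frac{2^{-i}N\tau}Q=2^{-i}Q,\qquad 
\frac{\tau b^2}{\Lambda Q^2}=\frac{b^{3/4}b^{5/4}}{N\tau^{1/3}}\le\frac{2^{-3i/2}N^{3/2}\tau^{5/6}}{N\tau^{1/3}}\le2^{-i}Q.
$$

**Part (d).** Suppose the last opened phase has $j+i=\ell$. Then $\sum_{\rm ph}Q\le2^{\ell+2}\sqrt\tau$, which suffices if $\ell\le i_*$. Otherwise the earlier phase $(\ell-1-i_*,i_*)$ aborted, so $2^{\ell-1-i_*}\sqrt\tau\le Q_*$. ∎

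## C Proofs for Section 5.1

A node of depth $d\ge1$ satisfies $\|Y_s-Y_{s^-}\|\le a_d/Q$. Under either smoothness assumption, it follows that
$$
\mathbb E_s\|G(Y_s;\xi)-G(Y_{s^-};\xi)\|^2\le v_d^2. \tag{9}
$$
Because $\psi$ is $1$-Lipschitz, we have $\mathbb E_s\|V-\mathbb E_sV\|^2\le v_d^2$ at every depth. For $d=0$, this follows by comparing $V$ with the constant $\psi(\nabla f(Y_s))$.

### C.1 Proof of Lemma 2

**One Node.** Write $B=B_d$ and $\rho=a_d/B\le1/w_d$. Conditionally on the past, the $2B$ summands $V_l,V_l'$ are independent and identically distributed, and
$$
U_s=\rho\Big\|\sum_l(V_l-\mathbb E_sV)\Big\|,\qquad D_s=\rho\Big\|\sum_l(V_l-V'_l)\Big\|.
$$
Jensen's inequality gives $\mathbb E_sU_s\le\mathbb E_sD_s\le\rho v_d\sqrt{2B}\le\mu_s$.

Let $\Phi$ be either $U_s-D_s$ or $D_s-\mu_s$. Then $\mathbb E_s\Phi\le0$, and $\Phi$ is $2\rho$-Lipschitz in each summand. Reveal the summands one at a time. Given the earlier ones, each martingale difference of $\Phi$ has the form $g(V)-\mathbb Eg(V)$ for a $2\rho$-Lipschitz function $g$. By (3), its absolute value is at most $4\Lambda$. Its variance is at most
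$$
\mathbb E\big(g(V)-g(\mathbb EV)\big)^2\le4\rho^2v_d^2 .
$$
Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to each of the $2B$ differences. Since $B\rho^2\le a_d/w_d$,
$$
\mathbb E_s\exp\Big(\frac{\Phi}{4\Lambda}\Big)\le\exp\Big(\frac{8B\rho^2v_d^2}{16\Lambda^2}\Big)\le\exp\Big(\frac{2\Gamma_s}{4\Lambda}\Big). \tag{10}
$$

**One Phase.** Whether a node is sampled is decided before its samples are drawn. By (10), each of the two running sums in the definition of $W$, divided by $4\Lambda$ and exponentiated, is a supermartingale. Conditionally on the history before the phase, Ville's inequality gives $\mathbb P(W>x)\le2e^{-x}$. Under the same conditioning,
$$
\mathbb Ee^{W/2}\le1+\int_0^\infty e^{-x/2}\,dx=3 .
$$

**All Phases.** Let $W_1,W_2,\dots$ be the deviations of all opened phases, in chronological order across epochs. The products $\prod_{l\le p}(e^{W_l/2}/3)$ form a supermartingale. With probability at least $1-\delta$,
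$$
\sum_{l\le p}W_l\le2k+2p\ln3\qquad\text{for all }p.
$$
At most $(h+1)(3h+1)^2$ phases are opened through epoch $h$. Finally, $\Lambda(h+1)^3\le c\sqrt\tau$, because $\sqrt\tau/\Lambda\ge2^h$. ∎

### C.2 Proof of Lemma 3

**Bounding the Bias.** By Lemma 13 and (9), a node of depth $d\ge1$ satisfies
$$
\big\|\mathbb E_sV-\big(\bar\psi(Y_s)-\bar\psi(Y_{s^-})\big)\big\|\le\frac{v_d^2}{4w_d\Lambda}.
$$
At depth $0$, $\mathbb E_sV=\bar\psi(Y_s)$. Follow the chain of parents from $s$ to depth $0$. The values of $\bar\psi$ telescope to $\bar\psi(Y_s)$. Replacing this by $\psi(\nabla f(Y_s))$ costs at most $3\sigma^2/(2\Lambda)$, which we charge to the depth-0 node. Thus
$$
\|M_s-\psi(\nabla f(Y_s))\|\le\sum_{u\text{ in the chain of }s}\frac{U_u+2\Gamma_u}{a_{d(u)}}.
$$

**Summing over Iterations.** A node $u$ of depth $d$ lies in the chain of $s$ exactly when $u\le s<u+2^{J-d}$. It is therefore counted in at most $a_d$ iterations. An iteration that uses $M_s$ has $\|X_t-Y_s\|\le N/Q$, which adds at most $L\tau N/Q=LQ$ in total.

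The nodes that pass the test form an initial segment $\mathcal I$ with $\sum_{\mathcal I}D_u\le Q$. By the definition of $W$,
$$
\mathcal S\le LQ+\sum_{u\in\mathcal I}(U_u+2\Gamma_u)\le(1+L)Q+4\Gamma+4\Lambda W.
$$
If the phase aborts, summing over all its sampled nodes gives $Q<\sum_sD_s\le\mu+2\Gamma+4\Lambda W$. ∎

### C.3 Proof of Lemma 4

**One Step.** Write $g_t=\|\nabla f(X_t)\|$, $e_t=\|M_s-\psi(\nabla f(X_t))\|$ and $P=\operatorname{Orth}(M_s)/\sqrt n$. By (1), $\|P\|\le1$ and
$$
\langle\psi(\nabla f(X_t)),P\rangle\ge\frac{\|M_s\|}{\sqrt n}-e_t\ge\frac{\|\psi(\nabla f(X_t))\|}{\sqrt n}-2e_t .
$$
Multiply by $\sqrt{1+g_t^2/\Lambda^2}$, which is at most $1+g_t/\Lambda$. Smoothness then gives
$$
f(X_t-P/Q)\le f(X_t)-\frac{g_t}{\sqrt n\,Q}+\frac{2e_t}Q\Big(1+\frac{g_t}\Lambda\Big)+\frac L{2Q^2}.
$$

**Bounding the Function Gap.** Let $F$ be the largest value of $f-f_*$ along the phase, so that $g_t\le\sqrt{2LF}$. Put
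$$
\Xi=\Delta+\frac L2+\frac{2\mathcal S}Q+\frac{2\mathcal S\sqrt{2LF}}{Q\Lambda}.
$$
The phase starts at $X_1$ and has at most $\tau\le Q^2$ iterations. Summing the one-step inequality over initial segments gives both $F\le\Xi$ and $\sum_tg_t\le\sqrt n\,Q\,\Xi$.

By Young's inequality, the last term of $\Xi$ is at most $F/2+4L\mathcal S^2/(Q\Lambda)^2$. Since $F\le\Xi$,
$$
\Xi\le2\Delta+L+\frac{4\mathcal S}Q+\frac{8L\mathcal S^2}{Q^2\Lambda^2}.
$$
The claim follows from $Q\ge\sqrt\tau$. ∎

### C.4 Proof of Lemma 5

**One Epoch.** Put $R=\tau r(\tau)$, so that $\sqrt\tau\le R\le(2+\sigma)\tau$. Lemma 2, (5) and (7) give $\sum_{\rm ph}\mathcal S\le K(R+k\Lambda)$.

The nodes in a chain have distinct depths, so $\|M_s\|\le\Lambda\sum_dw_d\le2\Lambda$. Hence we also have $\sum_{\rm ph}\mathcal S\le3\Lambda\tau$. Together these give
$$
\sum_{\rm ph}\mathcal S\le K\big(R+\Lambda\min\{k,\tau\}\big).
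$$
Since $\Lambda^2\sqrt\tau\ge\tau$,
$$
\frac{\sum_{\rm ph}\mathcal S^2}{\Lambda^2\sqrt\tau}\le K\Big(R+\frac{\min\{k,\tau\}^2}{\sqrt\tau}\Big).
$$
The algorithm idles at $X_1$ only after opening phase $(3h,0)$, whose budget is $\tau$. Idle iterations therefore contribute at most $\sqrt{2L\Delta}\sum_{\rm ph}Q$. By Lemma 4 and (7), the gradient norms of the whole epoch sum to at most
$$
K\sqrt n\Big(\tau r(\tau)+k\tau^\beta+\frac{\min\{k,\tau\}^2}{\sqrt\tau}\Big).
$$

**Final Bound.** Sum over the values $\tau=64^h\le64T$. The first two terms grow geometrically and sum to at most $c(Tr(T)+kT^\beta)$. The third sums to at most
$$
\sum_{64^h\le k}64^{3h/2}+k^2\sum_{64^h>k}64^{-h/2}\le c\,k^{3/2}.
$$
Dividing by $T$ completes the proof. ∎

## D Proofs for Sections 5.2 and 5.3

We work on $\mathcal E_\delta$, where every phase has $4\Lambda W\le\Omega:=c(k\Lambda+\sqrt\tau)$. Lemma 1(a) gives
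$$
\Gamma\le\frac{\bar t}\Lambda\sum_{d=0}^J(d+1)^2v_d^2,\qquad 
\mu\le\bar t\sum_{d=0}^J(d+1)v_d\sqrt{2/a_d}. \tag{11}
$$
We also use the following observation for $x,y\ge0$ and $p\ge1$: if $Q\le x/Q^p+y$, then $Q\le x^{1/(p+1)}+y$.

### D.1 Proof of Lemma 6

**Bounding the Term $\sum_{\rm ph}Q$.** A phase $(j,0)$ has $J=0$ and $b=Q^2/\tau$. By (11), $\mu\le3\sigma\tau^{3/2}/Q$ and $\Gamma\le2\sigma^2\tau^{3/4}$. If the phase aborts, (6) yields
$$
Q\le(\sqrt{3\sigma}+4\sigma^2)\tau^{3/4}+\Omega\le K\big(\tau r_A(\tau)+k\Lambda\big).
$$
Lemma 1(d) with $i_*=0$ gives a bound of the same form on $\sum_{\rm ph}Q$.

**Bounding the Term $\sum_{\rm ph}\Gamma$.** If $J=0$, then $\Gamma\le\sigma^2\bar t\,\tau^{-1/4}$. If $J\ge1$, then $\Lambda=\tau^{1/3}$ and $(J+1)^3\le(4h+1)^3\le c\tau^{1/12}$. In that case, (11) and Lemma 1(c) give
$$
\Gamma\le\frac{\bar t}\Lambda\Big(4\sigma^2(J+1)^3+\frac{L^2b^2}{Q^2}\sum_{d\ge1}\frac{(d+1)^2}{4^d}\Big)\le c\sigma^2\bar t\,\tau^{-1/4}+cL^2Q.
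$$
By Lemma 1(b), $\sum_{\rm ph}\Gamma\le c\sigma^2\tau^{3/4}+cL^2\sum_{\rm ph}Q$. This proves (7). ∎

### D.2 Proof of Lemma 8

**Bounding the Terms $\mu$ and $\Gamma$.** Now $v_d=L2^{-d}b/Q$ for $d\ge1$. The series $\sum(d+1)^24^{-d}$ and $\sum(d+1)2^{-d/2}$ converge. By (11) and Lemma 1(a,c), there is an absolute constant $c_1$ such that every phase satisfies
$$
\Gamma\le\sigma^2\bar t\,\tau^{-1/3}+c_1L^22^{-i}Q,\qquad 
\mu\le\frac{3\sigma\tau}{\sqrt b}+c_1L2^{-i}Q. \tag{12}
$$

**Bounding the Term $\sum_{\rm ph}Q$.** Let $i_*\ge1$ be the least integer with $c_1(L+2L^2)2^{-i_*}\le1/2$. Then $2^{i_*}\le c(1+L)^2$. By (2), a phase $(j,i_*)$ has
$$
b^{-1/2}\le2^{i_*}\tau/Q^2+\tau^{-1/3}.
$$
If this phase aborts, (6) and (12) give
$$
\frac Q2\le\frac{3\cdot2^{i_*}\sigma\tau^2}{Q^2}+(3\sigma+4\sigma^2)\tau^{2/3}+\Omega .
$$
Consequently
$$
Q\le\big((6\cdot2^{i_*}\sigma)^{1/3}+6\sigma+8\sigma^2\big)\tau^{2/3}+2\Omega\le K\big(\tau r_I(\tau)+k\Lambda\big).
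$$
Lemma 1(d) gives a bound of the same form on $\sum_{\rm ph}Q$.

**Final Bound.** By (12) and Lemma 1(b), $\sum_{\rm ph}\Gamma\le5\sigma^2\tau^{2/3}+c_1L^2\sum_{\rm ph}Q$. This proves (7). ∎

## E Proofs for Section 5.4

### E.1 Proof of Corollary 10

**Part (a).** We have $r(T)\ge T^{-1/2}$ and $\beta<1/2$. For every $k>0$, the theorems therefore give
$$
\sup_T\frac{\mathcal G_T}{r(T)}\le K\sqrt n\,(1+k+k^{3/2})
$$
with probability at least $1-e^{-k}$. Integrating this tail proves the expectation bound. On the same event, both terms involving $k$ are $o(r(T))$, so the limit superior is at most $K\sqrt n$. Now let $k\to\infty$.

**Part (b).** Take $k=(\min\{1,\sigma\}T_0)^\gamma$. In both cases, every $T\ge T_0$ satisfies $kT^{\beta-1}\le r(T)$ and $k^{1/2}\le T^\beta$. Both confidence terms are thus at most $r(T)$. ∎

### E.2 Proof of Proposition 11

**Procedure.** Draw $q$ candidates independently and uniformly from $X_1,\dots,X_T$, and run $I$ elimination rounds. In a round with $q'$ candidates, compute $q/q'$ independent averages of $B$ gradients at each candidate. Score each candidate by the median of the norms of its averages, and keep the half with the lowest scores. The total cost is $IqB\le T$.

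**Failure Events.** By the inequalities of Markov and Hoeffding, at least three quarters of the initial candidates have gradient norm at most $8\mathcal G_T$, except with probability $e^{-q/32}$.

Put $\varepsilon=8\sigma/\sqrt B$. By Chebyshev's inequality, an average errs by more than $\varepsilon$ with probability at most $1/64$. If more than $q'/8$ scores in a round err by more than $\varepsilon$, then so do more than $q/16$ of that round's $q$ averages. By Hoeffding's inequality, this has probability at most $e^{-q/256}$.

**Induction.** Exclude these $I+1$ events. Suppose that three quarters of the current candidates have gradient norm at most $x$. At least $5q'/8$ scores are then at most $x+\varepsilon$, so every survivor has such a score. At most one quarter of the survivors have an inaccurate score. Hence three quarters of them have gradient norm at most $x+2\varepsilon$. After $I$ rounds, the sole survivor has gradient norm at most $8\mathcal G_T+2I\varepsilon$. ∎

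### E.3 Proof of Theorem 12

We may give the method all of its samples in advance. Its internal randomness does not affect the divergences below.

**Part (a).** Take $f(x;\xi)=\sqrt{1+x^2}-\xi x$, where $\xi\in\{-\sigma,\sigma\}$ has mean $+\epsilon$ or $-\epsilon$. Both objectives $f_\pm$ are nonnegative and equal $1$ at the origin, and both problems have the stated properties.

For every $x$, $|f_+'(x)|+|f_-'(x)|\ge2\epsilon$. Every sequence of iterates therefore has $\mathcal G_T\ge\epsilon$ for at least one of the two objectives. With $u=\epsilon/\sigma\le1/2$, the divergence per sample is
$$
u\ln\frac{1+u}{1-u}\le4u^2 .
$$
The first inequality in (8) proves the claim.

**Part (b).** Fix $A\ge1$ and let $T$ be large. Under the law $P_l$, for $l=1,2$, let each sample equal $AT^{1/4}$ with probability $\pi_l$ and $0$ otherwise, where
$$
\pi_1=\frac1{A^2\sqrt T},\qquad \pi_2=\frac{4C}{A\sqrt T}.
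$$
The means are $\theta_1\le T^{-1/4}$ and $\theta_2=4CT^{-1/4}$. The variances are at most $1$ and $4CA$, respectively.

Let $\mathcal A$ be the event $\frac1T\sum_t|X_t-\theta_2|\le T^{-1/4}$. The hypothesis with $\sigma^2=4CA$ gives $P_2(\mathcal A)\ge1/2$. On $\mathcal A$, the first problem has
$$
\mathcal G_T\ge(4C-2)T^{-1/4}>CT^{-1/4}.
$$
Since $\pi_2\ge\pi_1$,
$$
\mathrm{KL}(P_2\|P_1)\le c_0T\pi_2\ln\frac{\pi_2}{\pi_1}=\frac{4Cc_0\ln(4CA)}A\sqrt T .
$$
Choose $A$ so that the coefficient of $\sqrt T$ is at most $\lambda/4$. The second inequality in (8) then gives $P_1(\mathcal A)\ge\frac14e^{-\lambda\sqrt T/2}$, which exceeds $e^{-\lambda\sqrt T}$ for large $T$. ∎
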